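# How Much Lifting Does an ε-close Surrogate Need? Sharp Exponents for Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parametrization is often expected to repair non-convex landscapes. For matrix completion, Ma (2026) proposed giving the missing entries a small weight $\epsilon$ and lifting the resulting surrogate to tensors of order $l$. The error bound for its symmetric rank-one local minima contains a factor $1/\epsilon$. We determine how far this can be improved.

For a rank-one matrix without zero entries, we bound the relative error by $\sqrt6/(\epsilon\sqrt l)$ on every mask, for odd $l\le1/\epsilon$. Up to powers of the dimension, this bound is attained under Bernoulli sampling, even when 99% of the entries are observed. For each $k$, there is a spurious minimum with error $\epsilon^{-4k/(4k+1)}$ that survives all orders up to $\epsilon^{-2/(4k+1)}$. On dense random masks, order $\epsilon^{-2/5}$ is necessary and sufficient for accuracy, and the error then drops to $\epsilon^2$. In rank two, the exponent in $1/\epsilon$ is optimal.

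These lower bounds concern the lift of the surrogate's entrywise operator. If the sensing matrices are symmetrized first, our upper bounds still hold, and non-symmetric rank-one spurious minima persist at every order.

## 1 Introduction

Extra parameters can make a non-convex problem easier, and low-rank recovery is one of the few settings in which we can ask exactly how many are needed. In matrix completion (MC), we observe a rank-$r$ matrix $M^*\succeq0$ on a symmetric set $\Omega\subseteq[n]^2$. Ma (2026) replaces the usual least-squares objective by

$$
h_1(X)=\|(XX^\top-M^*)_\Omega\|_F^2+\epsilon^2\|(XX^\top)_{\Omega^c}\|_F^2,\qquad X\in\mathbb R^{n\times r},\quad 0<\epsilon\le1. \tag{$\epsilon$-MC}
$$

This surrogate has a restricted isometry constant. Under identifiability and regularity conditions, its global minimizers are within $\mathcal O(\epsilon)$ of $M^*$. To handle its spurious minima, Ma lifts it to order-$l$ tensors. For lifted local minima of the form $X^{\otimes l}$, Corollary 4.2 and Theorem 4.3 of that paper give bounds of the form

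$$
\|XX^\top-M^*\|_F<\frac{\sigma_r(X)\sqrt{\operatorname{tr}M^*}}{\alpha}+e. \tag{1}
$$

Here $\alpha=\epsilon$ is always admissible. The term $e$ is $\|M^*_{\Omega^c}\|_F$ in general, and is of order $\epsilon$ under Bernoulli sampling with further conditions. The paper suggests that the rate $1/\epsilon$ is conservative and leaves room for an $\alpha$ that grows with the sampling rate.

This raises two questions. *How large can the error of a lifted local minimum be? Which order makes all of these minima accurate?* We answer both in rank one, with matching exponents of $\epsilon$.

### 1.1 Related Works

| Quantity | Earlier work | This paper |
|---|---|---|
| Error at order $l$, $r=1$ | Bound (1), with no decay in $l$ | $1/(\epsilon\sqrt l)$, attained on random masks |
| Order needed on dense random masks, $r=1$ | Sufficient conditions for some spurious points | $\epsilon^{-2/5}$, necessary and sufficient |
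| Error beyond that order | Bound (1) | $\epsilon^2$, from above and below |
| Best $\alpha$ in (1), $r=2$ | $\alpha\ge\epsilon$ | No $\epsilon^{1-\gamma}$ with $\gamma>0$ is valid |

*Table 1: Results for symmetric rank-one minima of the entrywise lift. Powers of $n$ are omitted.*

**Guarantees for Lifting.** Ma et al. (2023a) introduced the lift and proved that spurious points satisfying a distance condition become strict saddles. They also observed numerically that the order needed depends on the instance. Ma et al. (2023b) extended the lift to higher rank and asked whether the restriction to symmetric rank-one tensors is necessary. Shen et al. (2026) simulate the escape directions without storing a tensor. We know of no earlier lower bound on the lifting order under random sampling. McRae and Zhang (2026) give counterexamples for a different kind of over-parametrization, in which the search rank is increased.

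**Where Spurious Minima Come From.** With a row-norm regularizer, randomly sampled MC has no spurious minima (Ge et al., 2016). Designed masks and weights can produce them (Cheng and Ge, 2018; Yalçın et al., 2022). Gillis and Glineur (2011) show that missing entries can push an infimum to infinity, and Josz and Li (2023) exhibit spurious minima at infinity in a $2\times2$ completion problem. Our construction starts from this last phenomenon. We chain such valleys inside a random mask and prove that the resulting minima withstand lifting. For our upper bounds, the roles of positivity and of odd cycles in the mask have a precedent in Fattahi and Sojoudi (2020).

### 1.2 Notation

We view $\Omega$ as a graph on $[n]$, with observed diagonal entries as loops. A loop counts as an odd cycle. We write $\Omega\sim\mathrm{Ber}(p)$ if each pair $\{i,j\}$ with $i\le j$ is observed independently with probability $p$. The symbols $\circ$ and $\otimes$ denote the entrywise and Kronecker products. For matrices, $\|\cdot\|$ is the operator norm.

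Except in Theorem 4.2, we take $r=1$ and $M^*=zz^\top$. We call $z$ *regular* if $n^{-2}\le|z_i|\le1$ for all $i$. This includes the perfectly incoherent vectors $z\in\{\pm1\}^n$.

Constants $C$ depend only on the integer $k$ introduced below. We write $a\lesssim b$ for $a\le n^Cb$, and $a\asymp b$ if also $b\lesssim a$. From now on, $O(\cdot)$ also hides a factor $n^C$. We call $\epsilon$ *small* if $\epsilon\le n^{-C}$ for a sufficiently large $C$. Polynomially small $\epsilon$ is natural here: for a $\mu_0$-incoherent matrix, the hypotheses of Theorem 3.4 in Ma (2026) already force $\epsilon^2(1-p)\le\mu_0r/n$.

## 2 The Lifted ε-MC Formulation

Let $B=M^*_\Omega$. Let $W$ have entries $1$ on $\Omega$ and $\epsilon^2$ elsewhere. The operator defined in Ma (2026) has sensing matrices $\sqrt{W_{ij}}\,e_ie_j^\top$, and its order-$l$ lift is

$$
h_l(Y)=\sum_{I,J\in[n]^l}(W^{\otimes l})_{IJ}\,\big(YY^\top-B^{\otimes l}\big)_{IJ}^2,\qquad Y\in\mathbb R^{n^l\times r^l}.
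$$

We call this the *entrywise lift*. Proofs in this literature, including those of Ma (2026), take the sensing matrices to be symmetric without loss of generality. Symmetrizing preserves $h_1$, but it changes the lift: $YY^\top$ is replaced by its average over the $2^l$ ways of swapping indices $i_s\leftrightarrow j_s$. We denote that objective by $h_l^{\rm sym}$, and each theorem says which lift it covers.

A $3\times3$ example shows the source of the difficulty. Let $M^*$ be the all-ones matrix, observed as

$$
\begin{bmatrix}?&1&?\\1&?&1\\?&1&1\end{bmatrix}.
$$

The rank-one completion is unique. However, along the curve $x=(-L,-1/L,1)$,

$$
h_1(x)=2(1+1/L)^2+\epsilon^2(L^4+2L^2+L^{-4}).
$$

At $\epsilon=0$, this valley descends to infinity. A positive $\epsilon$ closes it at $L\approx\epsilon^{-2/5}$, where the error is about $\epsilon^{-4/5}$. We develop this observation in three steps:

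1. **Spectral Reduction:** We express the lifted Hessian through two $n\times n$ matrices.
2. **Chained Valleys:** We find chains of $k$ such valleys in a random mask and show that their minima survive lifting.
3. **Matching Bounds:** We bound the error of every surviving point by a Perron–Frobenius argument.

For $x\ne0$, define

$$
D=\operatorname{diag}(W(x\circ x)),\quad S=W\circ xx^\top,\quad P=D^{-1/2}SD^{-1/2},\quad Q=D^{-1/2}BD^{-1/2},\quad \phi=D^{1/2}x.
$$

**Lemma 2.1 (Lifted Hessians).** We have $\|P\|\le1$ and $P\phi=\phi$. The point $x$ is critical for $h_1$ if and only if $Q\phi=\phi$. For odd $l$, this is equivalent to $x^{\otimes l}$ being critical for either lift.

If $x_1,\dots,x_l$ are nonzero critical points of $h_1$, then $\bigotimes_sx_s$ is critical for both lifts, with value $\|B\|_F^{2l}-\prod_s\|\phi_s\|^2$. The two Hessians are congruent to

$$
\mathcal H=I+2\bigotimes_sP_s-\bigotimes_sQ_s,\qquad
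\mathcal H^{\rm sym}=2\bigotimes_s\frac{I+P_s}2+\bigotimes_sP_s-\bigotimes_sQ_s .
$$

All proofs are in Appendix A.

## 3 Quality of the Lifted Local Minima

### 3.1 An Error Bound for Every Mask

Our first result quantifies what lifting gains. It needs no assumption on sampling or incoherence.

**Theorem 3.1 (Error at order $l$).** Let $\Omega\neq\emptyset$, let $z$ have no zero entry, and let $l\le1/\epsilon$ be odd. If $x^{\otimes l}$ is a local minimum of $h_l$ or of $h_l^{\rm sym}$, then

$$
\|xx^\top-M^*\|_F\le\frac{\sqrt6}{\epsilon\sqrt l}\,\|M^*\|_F .
$$

### 3.2 Matching Examples Under Bernoulli Sampling

One might expect a random mask to behave much better than an arbitrary one. The following structure prevents this.

**Definition 3.2 (Ladder).** Take distinct vertices $v_1,\dots,v_k$, called *hubs*, with no edges or loops among them. Let $N_a$ consist of the neighbors of $v_a$ that are adjacent to no $v_b$ with $b>a$. Let $R$ consist of the non-hubs that are adjacent to no hub. The hubs form a *$k$-ladder* if:

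- $v_{a-1}$ has a neighbor in $N_a$ for each $2\le a\le k$;
- some edge joins $R$ to $N_1$;
- the graph induced on $R$ is connected and non-bipartite.

A mask with a ladder is connected and non-bipartite, so $M^*$ is uniquely completable when $z$ has no zero entry.

**Lemma 3.3 (Random masks contain ladders).** If $\Omega\sim\mathrm{Ber}(p)$ and $C\log n/n\le p\le0.99$, then $\Omega$ contains a $k$-ladder with probability at least $1-1/n$.

**Theorem 3.4 (Main Result).** Let $z$ be regular, let $\Omega$ contain a $k$-ladder, and let $\epsilon$ be small. There is a vector $x$ with

$$
\|xx^\top-M^*\|_F\asymp\epsilon^{-4k/(4k+1)}
$$

such that $x^{\otimes l}$ is a strict, non-global local minimum of $h_l$ for every

$$
1\le l\le n^{-C}\epsilon^{-2/(4k+1)} .
$$

Local minimality here holds against all tensor perturbations, of any rank. At the largest order allowed, the error is $\asymp1/(\epsilon\sqrt l)$, which matches Theorem 3.1 for every $k$.

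At any fixed order, the error exponent approaches $1$ as $k$ grows. Moreover, the error is $\asymp\|x\|^2$, so (1) requires $\alpha\lesssim\epsilon^{2k/(4k+1)}$. In particular, $\alpha$ cannot be chosen as a function of $n$ and $p$ alone.

### 3.3 The Order at Which Lifting Succeeds

The case $k=1$ survives the longest. On dense masks, no other symmetric rank-one spurious minimum survives much longer.

**Theorem 3.5 (Sufficient order).** Let $z$ be regular. Let $\Omega\ne[n]^2$ be non-bipartite with diameter at most two, and let $\epsilon$ be small. If $l\ge n^C\epsilon^{-2/5}$ is odd, then every local minimum $x^{\otimes l}$ of $h_l$ or of $h_l^{\rm sym}$ satisfies

$$
\|xx^\top-M^*\|_F\asymp\epsilon^2 .
$$

The objective $h_l$ has such a local minimum.

**Corollary 3.6 (Sharp exponent).** Let $z$ be regular, let $n$ be large, and let $\Omega\sim\mathrm{Ber}(p)$ with $3\sqrt{\log n/n}\le p\le0.99$. Let $l^*(\epsilon)$ be the least odd $l$ for which all local minima $x^{\otimes l}$ of $h_l$ have error at most $\|M^*\|_F$. With probability at least $1-2/n$, for all small $\epsilon$,

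$$
l^*(\epsilon)\asymp\epsilon^{-2/5}.
$$

Thus the worst error falls from at least $\epsilon^{-4/5}$ to $\epsilon^2$ across this threshold, up to powers of $n$. For small $\epsilon$ the threshold exceeds $n$. Even the symmetric tensors of that order then form a space of dimension at least $2^{n-1}$.

## 4 What Over-parametrization Cannot Fix

Theorem 3.5, like (1), concerns symmetric rank-one tensors. Without symmetry, no order suffices for either lift.

**Theorem 4.1 (Spurious minima at every order).** In the setting of Theorem 3.4, there is a global minimizer $\tilde x$ of $h_1$ such that $x\otimes\tilde x^{\otimes(l-1)}$ is a strict, non-global local minimum of $h_l$ for every $l\ge1$.

If $k=1$, $z\in\{\pm1\}^n$, and $\Omega$ is drawn as in Lemma 3.3, then with probability at least $1-2/n$ the same holds for $h_l^{\rm sym}$.

In rank one, the factor $\sigma_r(X)$ in (1) grows with the error and absorbs part of it. In rank two it can stay constant.

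**Theorem 4.2 (The factor $1/\epsilon$ in rank two).** For any $k,l\ge1$, there are a uniquely completable rank-two instance and a constant $c>0$ with the following property. For all sufficiently small $\epsilon$, the objective $h_l$ has a local minimum $X^{\otimes l}$ such that $\sigma_2(X)$ does not depend on $\epsilon$ and

$$
\|XX^\top-M^*\|_F\ge c\,\epsilon^{-4k/(4k+1)} .
$$

Hence, at any fixed order, (1) fails with $\alpha=\epsilon^{1-\gamma}$ for every $\gamma>0$.

**Limitations.** We have not optimized the powers of $n$. Our results describe the landscape and do not say that gradient descent from a small initialization reaches the spurious minima. Theorem 3.4, Corollary 3.6 and Theorem 4.2 concern the entrywise lift. Remark A.7 shows that the construction behind them does not transfer to symmetric powers in $h_l^{\rm sym}$. For those points we prove only upper bounds.

## 5 Conclusion

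A small weight on the missing entries makes the surrogate's global minimizer accurate. It also turns valleys at infinity into distant local minima, even on random masks. In rank one, entrywise lifting reduces their worst-case error only at the rate $l^{-1/2}$, and on dense masks it removes their symmetric powers at order $\epsilon^{-2/5}$. A more accurate surrogate therefore requires a larger lift.

## References

- Y. Cheng and R. Ge (2018). Non-convex matrix completion against a semi-random adversary. arXiv:1803.10846.
- S. Fattahi and S. Sojoudi (2020). Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. *JMLR* 21.
- R. Ge, J. D. Lee and T. Ma (2016). Matrix completion has no spurious local minimum. arXiv:1605.07272.
- N. Gillis and F. Glineur (2011). Low-rank matrix approximation with weights or missing data is NP-hard. arXiv:1012.0197.
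- C. Josz and X. Li (2023). Certifying the absence of spurious local minima at infinity. arXiv:2303.03536.
- Z. Ma (2026). Improving the optimization landscape of matrix completion with ε-close surrogates. arXiv preprint, October 2026.
- Z. Ma, I. Molybog, J. Lavaei and S. Sojoudi (2023a). Over-parametrization via lifting for low-rank matrix sensing: Conversion of spurious solutions to strict saddle points. arXiv:2302.07828.
- Z. Ma, J. Lavaei and S. Sojoudi (2023b). Algorithmic regularization in tensor optimization: Towards a lifted approach in matrix sensing. arXiv:2310.15549.
- A. D. McRae and R. Y. Zhang (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
- T. Shen, J. Yang, J. He, K. Gao, Z. Zheng and Z. Ma (2026). Escaping local minima provably in non-convex matrix sensing: A deterministic framework via simulated lifting. arXiv:2602.05887.
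- J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- B. Yalçın, H. Zhang, J. Lavaei and S. Sojoudi (2022). Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods. arXiv:2110.10279.

## A Proof Details

### A.1 Auxiliary Results

Changing the signs of coordinates preserves both lifts, so we assume $z>0$. Sums over pairs run over ordered pairs. The letter $K$ denotes a factor $n^C$ that may change between occurrences. Put

$$
\xi_i=x_i/z_i,\quad \rho_{ij}=\xi_i\xi_j,\quad w_{ij}=z_i^2z_j^2,\quad s_{ij}=W_{ij}w_{ij}\rho_{ij}^2,\quad t_{ij}=\mathbf 1_\Omega(i,j)\,w_{ij}\rho_{ij}.
$$

At a nonzero critical point, Lemma 2.1 and $h_1\ge0$ give

$$
\sum_js_{ij}=\sum_jt_{ij}=\phi_i^2=:\pi_i,\qquad \sum_i\pi_i\le\|B\|_F^2. \tag{2}
$$

Multiply the $i$-th identity by $\log|\xi_i|$ and sum over those $i$ with $\xi_i\ne0$. With the convention $0\log0=0$, symmetry gives

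$$
\sum_\Omega w\,\rho(\rho-1)\log|\rho|+\epsilon^2\sum_{\Omega^c}w\,\rho^2\log|\rho|=0. \tag{3}
$$

If $x$ has no zero entry, the map $f\mapsto\phi\circ f$ is an isometry from $L^2(\pi)$ to $\mathbb R^n$. It identifies $\mathbf 1$ with $\phi$, and it identifies the kernels $s_{ij}/\pi_i$ and $t_{ij}/\pi_i$ with $P$ and $Q$. In these coordinates, (2) gives

$$
2\langle f,(I\pm P)f\rangle=\sum s_{ij}(f_i\pm f_j)^2, \tag{4}
$$

$$
2\langle f,(Q-P)f\rangle=\sum(s-t)_{ij}(f_i-f_j)^2=-\sum(s-t)_{ij}(f_i+f_j)^2. \tag{5}
$$

Since $P$ and $Q$ are symmetric and fix $\phi$, both lifted Hessians split into *sectors*. A sector is obtained by choosing $\mathbb R\phi$ or $\phi^\perp$ in each tensor factor.

**Lemma A.1 (Graph inequalities).** On a connected graph with at most $n$ vertices, $\sum_{\rm edges}(f_i-f_j)^2\gtrsim\min_c\|f-c\mathbf 1\|^2$. If the graph is non-bipartite, then also $\sum_{\rm edges}(f_i+f_j)^2\gtrsim\|f\|^2$.

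**Lemma A.2 (Tensorization).** Let $P,Q$ be symmetric matrices with $\|P\|\le1$ and $\|P-Q\|\le\eta$. Suppose that $0<\gamma\le\eta$ and

$$
\tfrac14(I-P^2)+Q^2-P^2\succeq\gamma I. \tag{6}
$$

Then $I+2P^{\otimes j}-Q^{\otimes j}\succ0$ for all $1\le j\le\gamma/(100\eta^2)$.

**Lemma A.3 (Ladder point).** In the setting of Theorem 3.4, put $\tau=\epsilon^{2/(4k+1)}$. Define heights $g=a$ at $v_a$, $g=-a$ on $N_a$, and $g=0$ on $R$. Call an observed pair *tight* if $g_i+g_j=0$, and a *rung* if $g_i+g_j=-1$. There is a critical point of $h_1$ with $|\xi_i|\asymp\tau^{-g_i}$ and $\pi_i\asymp1$ such that:

- on tight pairs, $s=w+O(\tau)$ and $t=w+O(\tau)$;
- on rungs, $s\asymp\tau^2$ and $-t\asymp\tau$;
- at $(v_k,v_k)$, $s\asymp\tau$ and $t=0$;
- on all other pairs, $s+|t|\lesssim\tau^2$.

**Lemma A.4 (A small Perron eigenvalue limits the norm).** Let $x\ne0$ be critical, let $1\le m\le1/\epsilon$, and suppose $\lambda_{\max}(Q)\le1+2/m$. Then

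$$
\sum_{t_{ij}<0}|t_{ij}|\le\frac{\|B\|_F^2}m,\qquad \|xx^\top\|_F^2\le\frac{5\|M^*\|_F^2}{\epsilon^2m}.
$$

**Lemma A.5 (A smaller one forces accuracy).** Let $z$ be regular and let $\Omega$ be connected and non-bipartite. Let $m=n^{C_0}\epsilon^{-2/5}$ for a large constant $C_0$, and let $\epsilon$ be small. Suppose $x\ne0$ is critical and $\lambda_{\max}(Q)\le1+2/m$. If $x\ge0$, or if $\Omega$ has diameter at most two, then $\min_\pm\|\xi\mp\mathbf 1\|\lesssim\epsilon^2$.

**Lemma A.6 (The accurate solution).** Let $z$, $\Omega$ and $\epsilon$ be as in Lemma A.5, with no condition on the diameter. Some global minimizer $\tilde x$ of $h_1$ satisfies $\|\tilde\xi-\mathbf 1\|\lesssim\epsilon^2$ and $\|\tilde P-\tilde Q\|\lesssim\epsilon^2$. On $\tilde\phi^\perp$, both matrices have norm at most some $\vartheta$ with $1-\vartheta\gtrsim1$. Every $\tilde x^{\otimes l}$ is a strict local minimum of $h_l$.

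### A.2 Missing Proofs

**Proof of Lemma 2.1.** We have $Sx=Dx$ and

$$
u^\top(D\pm S)u=\tfrac12\sum W_{ij}(u_ix_j\pm x_iu_j)^2\ge0.
$$

These give $P\phi=\phi$ and $\|P\|\le1$.

At $Y=\bigotimes x_s$, the weighted residual of either lift is $G=\bigotimes S_s-B^{\otimes l}$, which is invariant under all swaps. The gradient is therefore

$$
4GY=4\Big(\bigotimes D_sx_s-\bigotimes Bx_s\Big).
$$

This proves the claims about critical points, because $u\mapsto u^{\otimes l}$ is injective for odd $l$. The value follows by expanding the square and using $x^\top Bx=x^\top Dx=\|\phi\|^2$.

The quadratic term of $h_l(Y+\Delta)$ is

$$
2\Delta^\top G\Delta+\sum(W^{\otimes l})_{IJ}(\Delta_IY_J+Y_I\Delta_J)^2=2\Delta^\top\Big(G+\bigotimes D_s+\bigotimes S_s\Big)\Delta.
$$

For $h_l^{\rm sym}$, the swap average of $\Delta Y^\top$ is obtained by applying to $\Delta$ the tensor product of the maps $u\mapsto(ux_s^\top+x_su^\top)/2$. Their weighted Gram matrices are $(D_s+S_s)/2$. The quadratic term is thus $2\Delta^\top\big(G+2\bigotimes\frac{D_s+S_s}2\big)\Delta$. Conjugating by $\bigotimes D_s^{-1/2}$ finishes the proof. ∎

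**Proof of Lemma A.1.** Each difference $f_i-f_j$ telescopes along a path of length at most $n$. In the non-bipartite case, $2f_i$ is an alternating sum of edge sums along an odd closed walk of length at most $3n$. Apply Cauchy–Schwarz. ∎

**Proof of Lemma A.2.** The range of $j$ gives $\eta^2\le\gamma/100$ and $j\gamma\le j\eta\le1/100$. In particular, $(1+\eta)^j\le1.02$. Since $\|Q^2-P^2\|\le2.01\eta$,

$$
(I-Q^2)^2\preceq\tfrac32(I-P^2)^2+3(Q^2-P^2)^2\preceq\tfrac32(I-P^2)+13\eta^2I.
$$

Let $\psi(q)=\frac12(1+q^2)-\frac14(1-q^2)^2$. The last display and (6) give

$$
2\psi(Q)-2P^2\succeq(\gamma-7\eta^2)I\succeq0.9\gamma I.
$$

The function $\psi$ is even and increasing on $[0,1]$, and

$$
\psi(q)-|q|=\tfrac12(1-|q|)^2\big(1-\tfrac12(1+|q|)^2\big).
$$

Hence $\psi(q)\le\chi(q):=\max\{|q|,\sqrt2-1\}$. As $\|\chi(Q)\|\le1.01$, we obtain $P^2\preceq(1-\gamma/3)\chi(Q)$.

Write $\mathsf P=P^{\otimes j}$, $\mathsf Q=Q^{\otimes j}$ and $\mathsf E=\mathsf P-\mathsf Q$. We claim that $2\chi(Q)^{\otimes j}\preceq I+\mathsf Q^2$. To see this, consider eigenvalues $q_1,\dots,q_j$ of $Q$. If all $|q_s|\ge\sqrt2-1$, the claim is the AM–GM inequality. Otherwise $2\prod\chi(q_s)\le2.04(\sqrt2-1)<1$.

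Tensor powers preserve the order of positive semidefinite matrices, so

$$
I-2\mathsf P^2+\mathsf Q^2\succeq\big(1-(1-\gamma/3)^j\big)(I+\mathsf Q^2)\succeq\tfrac{j\gamma}4I .
$$

Finally, $(\mathsf P+\mathsf E)^2+\mathsf Q^2=2\mathsf P^2+2\mathsf E^2$, which gives the identity

$$
2(I+2\mathsf P-\mathsf Q)=(I+\mathsf P+\mathsf E)^2+(I-2\mathsf P^2+\mathsf Q^2)-2\mathsf E^2 .
$$

Telescoping gives $\|\mathsf E\|\le1.02j\eta$. The right side is therefore at least $(j\gamma/4-3j^2\eta^2)I\succ0$. ∎

**Proof of Lemma A.3.** A neighbor of $v_a$ lies in some $N_b$ with $b\ge a$, so every observed pair has $g_i+g_j\le0$. The tight pairs are the edges $v_a$–$N_a$ and the edges within $R$. The rungs are the edges $v_{a-1}$–$N_a$ and $R$–$N_1$.

Substitute $\xi_i=(-\tau)^{-g_i}e^{\theta_i}$, and recall that $\epsilon^2=\tau^{4k+1}$. Every pair except $(v_k,v_k)$ has $g_i+g_j\le2k-1$. So whenever all $e^{\theta_i}\asymp1$,

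$$
h_1=\text{const}+F_0(\theta)+\tau F_1(\theta)+O(\tau^2),
$$

where, with $w_*=w_{v_kv_k}$,

$$
F_0=\sum_{\rm tight}w_{ij}(e^{\theta_i+\theta_j}-1)^2,\qquad F_1=2\sum_{\rm rungs}w_{ij}e^{\theta_i+\theta_j}+w_*e^{4\theta_{v_k}} .
$$

The zero set of $F_0$ is the space $\mathcal N$ of vectors equal to $y_a$ at $v_a$, to $-y_a$ on $N_a$, and to $0$ on $R$. Put $y_0=0$. On $\mathcal N$,

$$
F_1=\sum_{a=1}^k\beta_ae^{y_{a-1}-y_a}+w_*e^{4y_k},\qquad \beta_a\asymp1.
$$

This convex function is minimized at the point $\theta^0$ determined by

$$
\beta_ae^{y_{a-1}-y_a}=\mu\quad(1\le a\le k),\qquad \mu^{4k+1}=4w_*\prod_a\beta_a^4.
$$

In particular, $e^{\theta^0_i}\asymp1$ for all $i$.

In the closed unit ball around $\theta^0$, write $\theta=\theta^0+\nu+\omega$ with $\nu\in\mathcal N$ and $\omega\perp\mathcal N$. We have $F_0\gtrsim\|\omega\|^2$, directly on the stars and by Lemma A.1 on $R$. Strong convexity along $\mathcal N$ and the Lipschitz bound on the ball give

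$$
F_1(\theta)-F_1(\theta^0)\ge\|\nu\|^2/K-K\|\omega\|.
$$

Comparing a minimizer of $h_1$ over the ball with $\theta^0$, we find

$$
\|\omega\|^2+\tau\|\nu\|^2\lesssim\tau\|\omega\|+\tau^2.
$$

Thus $\|\omega\|\lesssim\tau$ and $\|\nu\|\lesssim\sqrt\tau$. The minimizer is interior, hence critical.

On tight pairs $\rho_{ij}=e^{\omega_i+\omega_j}=1+O(\tau)$. The other estimates follow from the substitution. Every vertex lies in a tight pair, so $\pi_i\asymp1$. ∎

**Proof of Theorem 3.4.** Take $x$ from Lemma A.3. Its error is $\asymp\|x\|^2\asymp\tau^{-2k}$, as required. A rung contributes at least $w_{ij}$ to $h_1(x)$, whereas $h_1(z)\lesssim\epsilon^2$. So $x$ is not a global minimizer. By the value formula in Lemma 2.1, neither is $x^{\otimes l}$.

Work in $L^2(\pi)$ and put $E=Q-P$, so that $\|E\|\lesssim\tau$. We verify (6) on $\mathbf 1^\perp$ with $\gamma\asymp\tau$.

Let $f\perp\mathbf 1$ be a unit vector. Project it onto the functions that are constant on each of the $2k+1$ sets $\{v_a\}$, $N_a$ and $R$. This gives $f=f_++f_-+f_0$, where:

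- $f_+$ equals $c_a$ on $\{v_a\}\cup N_a$ and $c_0$ on $R$;
- $f_-\in\mathcal N$ has parameters $y_a$;
- $f_0$ is the residual of the projection.

These $2k+1$ sets are the components of the graph of two-step tight walks. By Lemma A.1,

$$
\langle f,(I-P^2)f\rangle=\frac12\sum_{i,i',j}\frac{s_{ij}s_{i'j}}{\pi_j}(f_i-f_{i'})^2\gtrsim\|f_0\|^2 .
$$

Next, $\|f_\pm\|\lesssim1$ and $Pf_\pm=\pm f_\pm+O(\tau)$. Since $E$ is self-adjoint, the cross terms between $f_+$ and $f_-$ cancel in the following expansion:

$$
\langle f,(Q^2-P^2)f\rangle\ge2\langle Pf,Ef\rangle=2\langle f_+,Ef_+\rangle-2\langle f_-,Ef_-\rangle+O(\tau\|f_0\|+\tau^2).
$$

Apply the first form of (5) to $f_+$ and the second to $f_-$. In both cases the tight pairs contribute zero. Rungs have $s-t\gtrsim\tau$, and all remaining pairs have $s-t\ge-K\tau^2$. Hence

$$
2\langle f_+,Ef_+\rangle-2\langle f_-,Ef_-\rangle\ge\frac\tau K\sum_{a=1}^k\big[(c_a-c_{a-1})^2+(y_a-y_{a-1})^2\big]-K\tau^2 .
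$$

The sum is $\gtrsim\|f_+-c_0\mathbf 1\|^2+\|f_-\|^2$. We absorb the term $O(\tau\|f_0\|)$ by AM–GM and use $\|f-c_0\mathbf 1\|\ge1$. This yields

$$
\big\langle f,\big(\tfrac14(I-P^2)+Q^2-P^2\big)f\big\rangle\ge\frac\tau K\|f-c_0\mathbf 1\|^2-K\tau^2\gtrsim\tau .
$$

Now apply Lemma A.2 on $\mathbf 1^\perp$ with $\gamma=\tau/K$ and $\eta=K\tau$. It shows that $\mathcal H$ is positive definite on every sector with $1\le j\le1/(100K^3\tau)$ factors in $\mathbf 1^\perp$. On the sector with $j=0$, $\mathcal H$ equals $2$. So $\mathcal H\succ0$ whenever $l\le1/(100K^3\tau)$. ∎

**Proof of Lemma 3.3.** Split $[n]$ into nearly equal parts $V_0,\dots,V_{2k+1}$, and fix $q_0\in V_0$. For $1\le b\le2k$, let $q_b$ be the first loopless vertex of $V_b$ that is adjacent to $q_{b-1}$ and to no earlier $q_{b'}$. Candidates qualify independently with probability at least $100^{-2k}p$. So each step fails with probability at most $e^{-c_knp}$, for some $c_k>0$.

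Set $v_a=q_{2a}$. The path is induced, so $q_{2a-1}\in N_a$ and $q_0\in R$. This gives the first two ladder conditions.

Reveal all pairs that meet the path, and let $R'=R\setminus\{q_0\}$. The part $V_{2k+1}$ played no role in the selection. Chernoff's bound on this part shows that $|R'|\ge c_kn$ and that $q_0$ has a neighbor in $R'$, except with probability $2e^{-c_knp}$, after decreasing $c_k$ if needed.

Pairs of distinct vertices in $R'$ are still unrevealed. Put $N=|R'|$. The graph on $R'$ is disconnected with probability at most $\sum_{1\le b\le N/2}N^be^{-pbN/2}$, and bipartite with probability at most $2^Ne^{-pN^2/9}$. For large $C$, all these failure probabilities sum to at most $1/n$. ∎

**Proof of Lemma A.4.** Testing $Q$ on $|\phi|$ gives $\sum|t_{ij}|\le(1+2/m)\sum t_{ij}$. Together with (2), this proves the first bound.

Put $\Lambda=1+\log m$. In (3), the factor $\rho(\rho-1)\log|\rho|$ is negative only when $-1<\rho<0$. In that range it is at least

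$$
-2|\rho|\log(1/|\rho|)\ge-2\big(|\rho|\log m+1/m\big).
$$

By the first bound, it follows that

$$
\epsilon^2\sum_{\Omega^c}w\rho^2\log|\rho|\le2\Lambda\|B\|_F^2/m.
$$

Minimizing over $\rho$ shows that $\rho^2\log|\rho|\ge(\Lambda\rho^2-m)/2$. Therefore

$$
\|(xx^\top)_{\Omega^c}\|_F^2\le\frac{4\|B\|_F^2}{\epsilon^2m}+m\|M^*_{\Omega^c}\|_F^2 .
$$

Add $\|(xx^\top)_\Omega\|_F^2\le\|B\|_F^2$, which follows from (2), and use $1\le m\le1/(\epsilon^2m)$. ∎

**Proof of Theorem 3.1.** The origin is not a local minimum, because $z^\top Bz>0$. So $x$ is a nonzero critical point by Lemma 2.1.

Let $u$ be a top unit eigenvector of $Q$. Testing either Hessian on $u^{\otimes l}$ gives $\lambda_{\max}(Q)^l\le3$. Hence

$$
\lambda_{\max}(Q)\le3^{1/l}\le1+2/l. \tag{7}
$$

Apply Lemma A.4 with $m=l$, and use $\|xx^\top-M^*\|_F^2\le\|xx^\top\|_F^2+\|M^*\|_F^2$. ∎

**Proof of Lemma A.5.** The implied constants in this proof do not depend on $C_0$. Let $L=\|\xi\|_\infty$, and let $L_j$ be the maximum of $|\xi_i|$ over the neighbors $i$ of $j$. Since $m\le1/\epsilon$ for small $\epsilon$, Lemma A.4 gives

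$$
\epsilon^2L^4\lesssim1/m,\qquad |\rho_{ij}|\lesssim1/m\ \text{ on every edge with }\rho_{ij}<0. \tag{8}
$$

*Step 1: sizes.* The matrix $Q$ is entrywise nonnegative, so $\|Q\|=\lambda_{\max}(Q)\le3$. On an edge, $Q_{ij}\le3$ gives $D_{ii}D_{jj}\gtrsim1$. Since $D_{ii}\le nL^2$, we get $D_{jj}\gtrsim L^{-2}$ for all $j$.

The missing entries contribute at most $\epsilon^2nL^2\lesssim L^{-2}/m$ to $D_{jj}$, which is less than half of it. Hence $D_{jj}\asymp L_j^2$, and

$$
(Q|\phi|)_j=(B|x|)_j/\sqrt{D_{jj}}\asymp1.
$$

Also $Q|\phi|\ge|Q\phi|=|\phi|$ entrywise, so

$$
\big\|Q|\phi|-|\phi|\big\|^2\le\big\|Q|\phi|\big\|^2-\|\phi\|^2\lesssim1/m .
$$

Thus $|\phi_j|\asymp1$, which means

$$
|\xi_j|L_j\asymp1,\quad\text{and so}\quad|\xi_j|\gtrsim1/L,\qquad\text{for all }j. \tag{9}
$$

*Step 2: signs.* Suppose that the diameter is at most two and that $\xi$ takes both signs. By (9), each vertex lies on an edge with $|\rho|\asymp1$. By (8), the ends of this edge have the same sign. So each sign class contains a vertex with $|\xi_i|\gtrsim1$.

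Join two such vertices of opposite signs by a path of length at most two. Some edge of the path changes sign, and by (9) it has $|\rho|\gtrsim1/L$. Now (8) gives $L\gtrsim m$, and then $n^{5C_0}=\epsilon^2m^5\lesssim1$. This is false for large $C_0$. In both cases of the lemma, we may therefore assume $\xi>0$.

*Step 3: accuracy.* All observed terms in (3) are now nonnegative, so $\sum_{\Omega^c}w\rho^2\log\rho\le0$. Each term of this sum is at least $-1$, so $\rho\lesssim1$ on $\Omega^c$. The same bound holds on $\Omega$ by (2). Thus $L\lesssim1$, and (9) gives $\xi_j\asymp1$.

Put $\theta_j=\log\xi_j$. Since $(\rho-1)/\log\rho\ge\min\{\rho,1\}$, Lemma A.1 and (3) give

$$
\|\theta\|^2\lesssim\sum_\Omega(\theta_i+\theta_j)^2\lesssim\sum_\Omega w\rho(\rho-1)\log\rho\lesssim\epsilon^2\|\theta\| .
$$

Hence $\|\theta\|\lesssim\epsilon^2$. ∎

**Proof of Lemma A.6.** The function $h_1$ is coercive and $h_1(|x|)\le h_1(x)$. So it has a nonzero global minimizer $\tilde x\ge0$. Stationarity and connectivity force $\tilde x>0$.

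Then $\tilde\phi$ is a positive eigenvector of the nonnegative matrix $\tilde Q$, so $\lambda_{\max}(\tilde Q)=1$ by Perron–Frobenius. Lemma A.5 gives $\|\tilde\xi-\mathbf 1\|\lesssim\epsilon^2$. Hence $\tilde s$ and $\tilde t$ both equal $w\mathbf 1_\Omega+O(\epsilon^2)$. This bounds $\tilde P-\tilde Q$, and (4) with Lemma A.1 bounds $\vartheta$.

On a sector with $j\ge1$ factors in $\tilde\phi^\perp$,

$$
\|\tilde P^{\otimes j}-\tilde Q^{\otimes j}\|\lesssim j\vartheta^{j-1}\epsilon^2\le\frac{\epsilon^2}{1-\vartheta}. \tag{10}
$$

So $\mathcal H\succeq(1-\vartheta-O(\epsilon^2))I\succ0$ there. On the sector with $j=0$, $\mathcal H$ equals $2$. ∎

**Proof of Theorem 3.5 and Corollary 3.6.** Inequality (7) holds for every odd $l$. The upper bound follows from it and Lemma A.5. Existence follows from Lemma A.6.

For the lower bound, put $M=xx^\top$. By (2),

$$
\epsilon^2\|M_{\Omega^c}\|_F^2=\langle M^*-M,M_\Omega\rangle\le\|M-M^*\|_F\|B\|_F.
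$$

The upper bound and $\Omega\ne[n]^2$ give $\|M_{\Omega^c}\|_F\gtrsim1$. So the error is $\gtrsim\epsilon^2$.

In the corollary, the diameter exceeds two with probability at most $n^2e^{-(n-2)p^2}\le1/n$. Combine Lemma 3.3, Theorem 3.4 with $k=1$, and Theorem 3.5. ∎

**Proof of Theorem 4.1.** Take $\tilde x$ from Lemma A.6. The point is critical and non-global by Lemma 2.1. Split the last $l-1$ factors into sectors, and suppose $j$ of them lie in $\tilde\phi^\perp$.

If $j=0$, both Hessians reduce to $I+2P-Q$, which is positive definite by the proof of Theorem 3.4. If $j\ge1$, then (10) and $\|P-Q\|\lesssim\tau$ give $\mathcal H\succeq(1-\vartheta-O(\tau))I\succ0$. This proves the first claim.

For the second claim, we have $z=\mathbf 1$. The matrix Bernstein inequality (Tropp, 2012) states that independent, centered, symmetric $n\times n$ matrices $Z_i$ with $\|Z_i\|\le1$ and $\|\sum\mathbb EZ_i^2\|\le V$ satisfy

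$$
\mathbb P\Big(\big\|\textstyle\sum Z_i\big\|\ge u\Big)\le2n\,e^{-u^2/(2V+2u/3)}.
$$

Apply it with $V=np$, and apply Chernoff's bound to the degrees. With probability at least $1-1/n$, we have $\|B-p\mathbf 1\mathbf 1^\top\|\le np/50$ and all degrees are at least $np/2$. The normalized adjacency matrix then has second singular value at most $1/25$. Both $\tilde P$ and $\tilde Q$ are within $O(\epsilon^2)$ of that matrix, so we may take $\vartheta=0.1$.

Let $\sigma=s_{v_1v_1}\asymp\tau$, and write $f=ag+\omega$ with $\omega_{v_1}=0$. By (4) and Lemma A.1,

$$
\langle f,(I+P)f\rangle\ge2\sigma a^2+\|\omega\|^2/K.
$$

Put $g_{ij}=g_i+g_j$. By (2), $\sum(s-t)_{ij}g_{ij}=0$. So (5) gives

$$
\langle g,(P-Q)g\rangle=\tfrac12\sum(s-t)_{ij}\,g_{ij}(g_{ij}+1)=3\sigma+O(\tau^2), \tag{11}
$$

because tight pairs and rungs drop out. Consequently,

$$
|\langle f,(P-Q)f\rangle|\le3\sigma a^2+O\big(\tau^2a^2+\tau|a|\|\omega\|+\tau\|\omega\|^2\big)\le2\langle f,(I+P)f\rangle .
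$$

We also have $I+P\succeq(\tau/K)I$. On a sector with $j\ge1$,

$$
\mathcal H^{\rm sym}=(I+P)\otimes\Big(\frac{I+\tilde P}2\Big)^{\otimes j}+(P-Q)\otimes\tilde P^{\otimes j}+Q\otimes(\tilde P^{\otimes j}-\tilde Q^{\otimes j}).
$$

Its smallest eigenvalue is therefore at least

$$
(0.45^j-2\cdot0.1^j)\,\tau/K-Kj\,0.1^{j-1}\epsilon^2.
$$

Since $\epsilon^2=\tau^5$, this is positive for all $j\ge1$. ∎

**Remark A.7 (The two lifts differ).** For $k=1$, let $a$ and $b$ be the Rayleigh quotients of $P$ and $Q$ at $g$. Then $a=-1+O(\tau)$, and $a-b\asymp\tau$ by (11). At the point $x^{\otimes l}$ with $l\ge2$, the Rayleigh quotient of $\mathcal H^{\rm sym}$ along $g\otimes g\otimes\mathbf 1^{\otimes(l-2)}$ is $\frac12(1+a)^2+a^2-b^2<0$. So this strict local minimum of $h_l$ is a saddle of $h_l^{\rm sym}$.

**Proof of Theorem 4.2.** Start with a path on $2k+1$ vertices with a loop at one end. This mask contains a $k$-ladder. Take $z=\mathbf 1$ and $x$ from Lemma A.3. The symbols $W,B,D,S,P,Q$ refer to this rank-one instance.

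Add an index $0$ whose row and column are fully observed, and set

$$
M^*=\beta\oplus zz^\top,\qquad X=\sqrt\beta\oplus x,
$$

for a large constant $\beta$. In any positive semidefinite completion of rank at most two, the second block has rank one. So the completion is unique.

Let $\nu=\|x\|^2$, which is of order $\tau^{-2k}$. For sufficiently small $\epsilon$ we have $\nu\ge\beta$. Then $\sigma_2(X)=\sqrt\beta$, and the error is as claimed. It remains to prove that $Y=X^{\otimes l}$ is a local minimum. Below, the positive constants $c_i$ depend only on $k$ and $l$.

*Step 1: splitting the Hessian.* A row of $Y$ has *type* $U\subseteq[l]$ if its nonzero indices occupy the positions $U$. The columns are also indexed by subsets of $[l]$. The rows of type $U$ equal $\beta^{(l-|U|)/2}x^{\otimes U}$ in column $U$ and vanish in the other columns.

The weighted residual is block diagonal, with blocks $\beta^{l-|U|}G_U$, where $G_U=S^{\otimes U}-B^{\otimes U}$. So $Y$ is critical.

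Let $\Delta_{UV}$ be column $V$ of a perturbation, restricted to the rows of type $U$. The Hessian couples $\Delta_{UV}$ only with $\Delta_{VU}$. For $U=V$ we obtain a positive multiple of the rank-one Hessian of order $|U|$, which is positive definite by the proof of Theorem 3.4.

For $U\ne V$, put $T=U\cap V$, $u=|U\setminus V|$ and $v=|V\setminus U|$. Rescale by setting $a=\beta^{(l-|V|)/2}\Delta_{UV}$ and $b=\beta^{(l-|U|)/2}\Delta_{VU}$. Write $x_I=\prod_sx_{i_s}$. Half of the corresponding quadratic term is

$$
\sum_{I\in[n]^U,\,J\in[n]^V}(W^{\otimes T})_{I_TJ_T}(a_Ix_J+x_Ib_J)^2+\beta^{v-u}a^\top G_Ua+\beta^{u-v}b^\top G_Vb. \tag{12}
$$

*Step 2: the sum in (12).* Let $|\cdot|$ be the norm that is weighted by $D^{\otimes T}$ on the factors in $T$ and is Euclidean on the others. Decompose orthogonally

$$
a=a_0\,x^{\otimes U}+a_1\otimes x^{\otimes u}+a_2,
$$

where $a_1\perp x^{\otimes T}$, and $a_2$ is orthogonal to $x^{\otimes u}$ in the factors $U\setminus V$. Decompose $b$ in the same way. Put

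$$
\Gamma_a=\tau^2\nu^u|a_1|^2+|a_2|^2,\qquad\Gamma_b=\tau^2\nu^v|b_1|^2+|b_2|^2 .
$$

The tight pairs and rungs form a connected non-bipartite graph on which $s\ge c_1\tau^2$. By (4) and Lemma A.1, $P$ has norm at most $1-c_2\tau^2$ on $\phi^\perp$. Expanding the square, the sum in (12) is therefore at least

$$
\nu^{u+v}\|\phi\|^{2|T|}(a_0+b_0)^2+c_3\big(\nu^v\Gamma_a+\nu^u\Gamma_b\big).
$$

*Step 3: the residual terms.* Since $Sx=Bx$, we have

$$
G_Ux^{\otimes U}=0,\qquad G_U(a_1\otimes x^{\otimes u})=G_Ta_1\otimes(Bx)^{\otimes u}.
$$

By (2), $x^\top Bx$ and $\|S\|$ are bounded. Also $\|Bx\|\le\|B\|\sqrt\nu$ and $\|P^{\otimes T}-Q^{\otimes T}\|\le c_4\tau$. Hence

$$
|a^\top G_Ua|\le c_5\big(\tau|a_1|^2+\tau\nu^{u/2}|a_1||a_2|+|a_2|^2\big).
$$

- If $u\ge1$, this is at most $c_6\Gamma_a$. Since $\nu\ge\beta$, we get $\beta^{v-u}|a^\top G_Ua|\le(c_6/\beta)\,\nu^v\Gamma_a$.
- If $u=0$, then $v\ge1$ and $a_2=0$. We get $\beta^v|a^\top G_Ua|\le\big(c_5\beta/(\tau\nu)\big)\,\nu^v\Gamma_a$, where $\tau\nu\to\infty$ as $\epsilon\to0$.

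The same estimates hold for $b$. Fix $\beta>2c_6/c_3$, and then take $\epsilon$ sufficiently small. The form (12) is then nonnegative. It vanishes only when $a=a_0x^{\otimes U}$ and $b=-a_0x^{\otimes V}$, which is the direction that rotates columns $U$ and $V$.

The Hessian is therefore positive definite on the normal space of the orbit $\{YO:O^\top O=I\}$. The objective is invariant under these rotations, and every nearby point is a rotation of a small normal perturbation of $Y$. Hence $Y$ is a local minimum. ∎
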